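# Multi-loop diagrams in the Random Euclidean Matching Problem: exact rules and infrared divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucibello, Parisi and Sicuro wrote the cost of the random Euclidean matching problem as a formal sum over biconnected graphs, and summed the one-loop graphs on the mean field order parameter. We determine how far this computation can be continued, in dimension $d\ge2$ and for cost exponents $0<p\le d$. We first obtain an exact formula for every zero-temperature, replica symmetric diagram. It splits a diagram with $L$ loops into $L+1$ sectors of definite sign. On the mean field order parameter, and for each $L\ge2$, we then find the sign and the order of magnitude of the sum of the $L$-loop diagrams with a given large number of edges. The $L$-loop series converges absolutely if and only if $d>\max(5,2L)$, and for $d\le4$ it diverges at every order beyond one loop. Abel summation, which extends the method used at one loop, gives a finite value to all sectors if and only if $L<2+d/2$.

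## I. Introduction

Take an even number $N$ of independent uniform points in the unit cube of $\mathbb R^d$, and charge $w_{ij}=\|x_i-x_j\|^p$ for pairing $i$ with $j$. The random Euclidean matching problem asks for the cheapest perfect matching, and for the limit of its average cost divided by $N^{1-p/d}$.

For independent costs, Mézard and Parisi [1] solved the problem in terms of an order parameter $G_{\rm mf}$, and proofs were given by Aldous [2] and Wästlund [3]. The first Euclidean correction, due to triangles, was computed in Ref. [4]. Houdayer, Boutet de Monvel and Martin [5] tested it numerically. They also argued, heuristically, that the large $d$ behavior escapes every finite order of such an expansion.

Lucibello, Parisi and Sicuro [6] organized all corrections as a sum $\sum_g\mathcal E_g$ over biconnected graphs. They computed the polygons, which split into two sectors, and summed each sector on $G_{\rm mf}$. They also observed that the transfer operator has zero mass. Their conclusions propose the graphs with more loops as the way to improve the prediction. We know of no published evaluation of these graphs.

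Here we evaluate all of them and show that the zero mass limits this program. For $d\ge2$ and $0<p\le d$, with the diagrams evaluated on $G_{\rm mf}$ and grouped by their number of edges, the limits are as follows.

| Dimension $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| First loop order whose terms do not tend to zero | 2 | 2 | 2 | 3 | 4 | 5 | 5 |
| First loop order with a sector that is not Abel summable | 3 | 4 | 4 | 5 | 5 | 6 | 6 |

Several earlier ideas enter. Our formula rests on Edmonds' blossom duality [7]. For independent costs, the second polygonal sector was attributed to odd cycles in Ref. [8]. Alternating sums over subgraphs for unweighted matchings appear in Refs. [9,10]. Our blossom-free sector resembles the tree integrals for branched polymers, and shows the shift $d\to d-2$ familiar from that subject [11,12]. The estimates use Hepp sectors [13] and Nagaev's spectral method [14].

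Section II gives the diagrammatic rules, Section III treats the series at fixed loop order, and Section IV treats its resummation. The longer derivations are in the Appendices.

## II. Cluster expansion at zero temperature

Let $g$ be a biconnected graph with $V\ge3$ vertices, $E$ edges, $L=E-V+1$ loops and $1/\sigma_g$ automorphisms. Place its vertices at $x_v\in\mathbb R^d$, with $x_1=0$, and put $w_{uv}=\|x_u-x_v\|^p$. Let the $h_v$ be independent with tail function $F=e^{-G}$, and denote their average by an overline. For a set $A$ of edges define

$$W_A(h)=\max_{\text{matchings }M\subseteq A}\ \sum_{uv\in M}(h_u+h_v-w_{uv}),\qquad \mu_g=\sum_{A\subseteq g}(-1)^{E-|A|}W_A .$$

The matchings need not be perfect. The diagram is

$$\mathcal E_g=-\sigma_g\int\overline{\mu_g(h)}\prod_{v\ne1}d^dx_v. \tag{1}$$

This is the zero-temperature form of the replica symmetric diagram of Ref. [6]. Indeed, write the order parameters of that paper as moments, $Q_r=\overline{X^r}$. Its sum over replica indices becomes $\sum_A(-1)^{E-|A|}\overline{Z_A^n}$, where $Z_A$ is the partition function of the matchings of $A$ with edge weights $X_uX_ve^{-\beta w_{uv}}$. Letting $n\to0$ and then $\beta\to\infty$, with $\beta^{-1}\ln X\to h$, gives Eq. (1). Since the replica limit is formal, we take Eq. (1) as the definition.

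A *blossom tree* $\mathcal T$ of a graph is built as follows.

1. Start with each vertex as a node.
2. Repeat $b\ge0$ times: choose an odd number, at least three, of the current nodes, and edges joining them in a cycle. Merge these nodes into a new node, called a *blossom*.
3. Choose edges joining the remaining *top* nodes in a spanning tree.

We record only the chosen edges and the vertex sets $S$ of the blossoms. There are $V-1+b$ chosen edges, so $b\le L$. Give each vertex a potential $\phi_v$ and each blossom a variable $z_S$. For $e=uv$ set

$$\zeta_e=\sum_{S\ni u,v}z_S,\qquad s_e=\phi_u+\phi_v-w_e-\zeta_e,$$

and define

$$I(\mathcal T)=\int\prod_{v\ne1}d^dx_v\int\prod_vF(\phi_v)\,d\phi_v\int_0^\infty\prod_Sdz_S\ \prod_{e\in\mathcal T}\delta(s_e)\prod_{e\in g\setminus\mathcal T}\theta(s_e)\ \ge0. \tag{2}$$

At fixed positions, the delta functions restrict $(\phi,z)$ to a straight line.

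**Theorem 1.** *Let $d\ge2$ and $p>0$, and let $F$ decay faster than every power. Then $\mathcal E_g=\sum_{b=0}^L\mathcal E_g^{(b)}$, where*

$$\mathcal E_g^{(b)}=(-1)^{E+b}\sigma_g\sum_{\mathcal T\text{ with }b\text{ blossoms}}I(\mathcal T). \tag{3}$$

The proof is in Appendix A. We call $\mathcal E_g^{(b)}$ the *sector* $b$.

In Fourier space the two edge factors give the operators of Ref. [6]:

$$\mathsf H(t,k)_{uv}=\sqrt{F(u)F(v)}\,\rho(w)\,j(|k|w^{1/p})\Big|_{w=u+v-2t},\qquad \mathsf K(k)_{uv}=\sqrt{F(u)F(v)}\int_{\|y\|^p<u+v}e^{ik\cdot y}d^dy .$$

Here $2t=\zeta_e$, $\rho(w)=\Omega_dp^{-1}w^{d/p-1}\theta(w)$, $\Omega_d$ is the area of the unit sphere, and $j$ is the Fourier transform of the uniform law on that sphere.

A polygon has $E$ spanning trees and, for odd $E$, one further blossom tree. Thus

$$\mathcal E^{(0)}=\frac{(-1)^E}2\int\frac{d^dk}{(2\pi)^d}\,{\rm tr}\,[\mathsf H^{E-1}(0,k)\mathsf K(k)],\qquad \mathcal E^{(1)}=\frac{1_{E\text{ odd}}}E\int_0^\infty\! dt\int\frac{d^dk}{(2\pi)^d}\,{\rm tr}\,\mathsf H^E(t,k). \tag{4}$$

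These are exactly the terms $\mathcal E_E^{(01)}$ and $\mathcal E_E^{(2+)}$ found with replicas in Ref. [6].

## III. Multi-loop contributions

From now on $d\ge2$, $0<p\le d$, and $G=G_{\rm mf}$ solves

$$G(u)=\int\rho(u+v)e^{-G(v)}dv. \tag{5}$$

A solution is explicit for $p=d$ and exists for $p<d$ [15]. We fix $L\ge2$. Constants, including those implied by $\asymp$, depend only on $d,p,L$.

The vertices of degree at least three divide $g$ into $m\le3L-3$ paths, which we call *lines*. The *length* of a line is its number of edges. Replacing each line by one edge gives the *skeleton*, a multigraph without bridges or self-loops. There are finitely many skeletons, and $\sigma_g\asymp1$.

Let $T^*$ be a minimum spanning tree of the skeleton for the lengths $n_i$. The number $\tau_g$ of spanning trees of $g$ satisfies

$$\tau_g\asymp\prod_{i\notin T^*}n_i. \tag{6}$$

Suppose that a vertex of degree two lies in a blossom. Both its edges then belong to the cycle of the smallest blossom containing it. Hence each line is of one of two kinds:

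- An *inner* line has all its edges in the cycle of one blossom, and $\zeta_e$ is constant along it.
- An *outer* line has no cycle edge. Since $\mathcal T$ is connected, it has at most one edge missing from $\mathcal T$. If its length is at least two, then $\zeta_e=0$ on it.

In particular blossoms are unions of lines, so at most $C$ blossom trees share an edge set. If this edge set contains a cycle of length $\ell$, it contains at least $\ell$ spanning trees. Each spanning tree lies in at most $2^L$ edge sets. Therefore

$$\#\{\mathcal T:\ \mathcal T\text{ contains a cycle of length at least }\ell\}\le C\tau_g/\ell. \tag{7}$$

The following estimate is proved in Appendices B and C.

**Proposition.** *Every blossom tree satisfies $I(\mathcal T)\le C\tau_g^{-d/2}$. Moreover, there is $n_0$ such that*

$$I(\mathcal T)\ge c\,\tau_g^{-d/2}\prod_S|S|^{-1} \tag{8}$$

*whenever all lines have length at least $n_0$ and each missing edge is in the middle third of its line.*

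**Theorem 2.** *Let $d\ge2$, $0<p\le d$, $G=G_{\rm mf}$ and $L\ge2$. Every $L$-loop diagram satisfies $\sum_b|\mathcal E_g^{(b)}|\le C\tau_g^{1-d/2}$. There is $n_*$ such that, if all lines have length at least $n_*$,*

$$(-1)^E\mathcal E_g\ge c\,\tau_g^{1-d/2}.$$

*Proof.* By Eq. (7) there are at most $C\tau_g$ blossom trees, which gives the upper bound. For the lower bound, a fixed fraction of the spanning trees satisfy the hypothesis of Eq. (8). By Eq. (7), the sectors $b\ge1$ contribute at most $C\tau_g^{1-d/2}/n_*$. Take $n_*$ large. ∎

Let $\mathcal E_{L,E}$ be the sum of all diagrams with $L$ loops and $E$ edges, and put

$$\Phi_L(E)=\begin{cases}E^{(4-d/2)L-4}&2\le d\le5,\\ E^{L-4}(\ln E)^{L-1}&d=6,\\ E^{L-1-d/2}&d\ge7.\end{cases}$$

**Theorem 3.** *Under the hypotheses of Theorem 2, for all large $E$,*

$$(-1)^E\mathcal E_{L,E}\ \asymp\sum_{g:\ L\text{ loops},\ E\text{ edges}}|\mathcal E_g|\ \asymp\ \Phi_L(E).$$

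*Consequently $\sum_E\mathcal E_{L,E}$ converges absolutely if and only if $d>\max(5,2L)$. Its terms fail to tend to zero exactly when $d\le4$, or $d=5$ and $L\ge3$, or $d\ge6$ and $L\ge1+d/2$.*

The polygonal series converges for all $d\ge2$ (Appendix B). So for $d=2,3,4$, the one-loop order is the only convergent one.

*Proof. Power counting.* Order the lines so that $n_1\ge\dots\ge n_m$. Let $\ell_j$ be the number of loops of the skeleton after the lines $j+1,\dots,m$ are contracted, with $\ell_0=0$. By Kruskal's rule, $\ell_j-\ell_{j-1}$ is the indicator of $j\notin T^*$.

For $j\ge1$, the contracted graph has $j-\ell_j+1$ vertices, all of degree at least two. Its vertices are the components formed by the contracted lines, and these have $L-\ell_j$ loops in total. Skeleton vertices have degree at least three, so a component that is a tree has degree at least three as well. For the same reason, a component with one loop and degree two is a *bubble*: two vertices of degree three joined by two parallel lines. Counting degrees gives $2j\ge3(j-\ell_j+1)-(L-\ell_j)$, that is,

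$$j\le2\ell_j+L-3,\qquad 1\le\ell_j\le L. \tag{9}$$

Let $a_j=\lfloor\log_2n_j\rfloor$, $a_{m+1}=0$ and $r_j=a_j-a_{j+1}\ge0$. Then $\sum_jr_j=\log_2E+O(1)$. Given the $r_j$, at most $CE^{-1}2^{\sum_jjr_j}$ length vectors have sum $E$. By Eq. (6) and Theorem 2, one skeleton with one ordering contributes to $\sum|\mathcal E_g|$ at most

$$\frac CE\sum_r2^{\sum_jr_j\omega_j},\qquad\omega_j=j-\Big(\frac d2-1\Big)\ell_j. \tag{10}$$

By Eq. (9),

$$\omega_j\le L-3+\Big(3-\frac d2\Big)\ell_j\le\omega:=\max\Big\{\Big(4-\frac d2\Big)L-3,\ L-\frac d2\Big\}.$$

Call $j$ *critical* if $\omega_j=\omega$. With $\nu\ge1$ critical indices, Eq. (10) is $O(E^{\omega-1}(\ln E)^{\nu-1})$. With none, it is $o(E^{\omega-1})$. The possible critical indices are:

- for $d\le5$, only $j=3L-3$;
- for $d=6$, the $L$ values $2\ell+L-3$ with $1\le\ell\le L$;
- for $d\ge7$, only $j=L-1$, with $\ell_j=1$.

This proves $\sum|\mathcal E_g|\le C\Phi_L(E)$.

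*Graphs with long lines.* A *necklace* consists of $L-1$ bubbles joined in a ring by $L-1$ lines, its *links*. Take links of length at least $E/4L$, and bubble lengths $a,a'\in[n_*,E/8L]$. Then $\tau_g\asymp E\prod(a+a')$, and for given bubbles there are at least $cE^{L-2}$ choices of the links. By Theorem 2, these graphs contribute to $(-1)^E\mathcal E_{L,E}$ at least

$$cE^{L-1-d/2}\Big(\sum_{a,a'}(a+a')^{1-d/2}\Big)^{L-1}\asymp\Phi_L(E).$$

All other graphs with $n_m\ge n_*$ have the same sign. It remains to show that the graphs with $n_m<n_*$ cannot cancel this contribution.

*The case $d\le6$.* The condition $n_m<n_*$ bounds $r_m$. This removes the index $3L-3$ from the count of critical indices, so these graphs contribute $o(\Phi_L(E))$.

*The case $d\ge7$.* If there is a critical index, the corresponding contracted graph is a ring of $L-1$ bubbles. Up to $o(\Phi_L(E))$, we may therefore keep only necklaces whose longest lines are the links. A cycle around such a necklace has length at least $cE$. By Eq. (7), the blossom trees containing one contribute $O(\Phi_L(E)/E)$ in total. In all other blossom trees, each blossom is a bubble with an odd number of edges.

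In each odd bubble $B$, mark an end edge $e_B$ of its line of odd length. For a spanning tree $T$, let $\mathcal B(T)$ be the set of odd bubbles in which $T$ misses only $e_B$. Each remaining blossom tree arises exactly once by choosing $T$ and completing a subset of $\mathcal B(T)$ to blossoms.

The path $B-e_B$ has even length. Number its vertices from zero; the two vertices of degree three then have even positions. In the integral $I(T)$, raise the potentials at odd positions by $z_B:=s_{e_B}>0$. All edges of $B$ now satisfy $\phi_u+\phi_v-w_{uv}=z_B$, and no other edge is affected.

This change of variables maps the domain for $T$ onto the domain for $T$ with $B$ completed, and preserves the length measure of Appendix A. Since $F$ decreases, it multiplies the integrand by a factor $\gamma_B\in[0,1]$. The bubbles are disjoint, so the signed sum over subsets of $\mathcal B(T)$ inserts $\prod_B(1-\gamma_B)\ge0$ in $I(T)$. Hence these terms contribute nonnegatively to $(-1)^E\mathcal E_{L,E}$. ∎

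## IV. Resummation of the series

The divergence in Theorem 3 is alternating, so one may hope to remove it. In Ref. [6], each sector is summed over $E$ under the momentum integral. To extend this procedure, define for $0<\alpha<1$

$$\mathcal E_L^{(b)}(\alpha)=\sum_{g:\ L\text{ loops}}\alpha^{E}\,\mathcal E_g^{(b)}.$$

This series converges by Theorem 2.

**Theorem 4.** *Assume the hypotheses of Theorem 2.*

1. *If $L<2+d/2$, then $\mathcal E_L^{(b)}(\alpha)$ has a finite limit as $\alpha\uparrow1$, for every $0\le b\le L$.*
2. *The sector $b=L$ has nonnegative terms. If $L\ge2+d/2$, their sum is $+\infty$, and so $\mathcal E_L^{(L)}(\alpha)\to+\infty$.*
3. *If $(4-d)L\ge6$, this sum is already infinite over the graphs with any one cubic skeleton.*

*Proof.* Part 1 is proved in Appendix D.

If $b=L$, then $\mathcal T$ contains every edge of $g$. As $g$ has no bridge, there is a single top node. Hence $V$ is odd and $E+L=V-1+2L$ is even, so the terms are nonnegative.

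Take necklaces whose bubbles have lines of lengths $n_0$ and $n_0+1$, and whose links have lengths in $[n,2n]$ with odd sum. There are at least $cn^{L-1}$ of them. Merge each bubble, and then the whole ring. Eq. (8) gives $I(\mathcal T)\ge cn^{-1-d/2}$, so these graphs contribute at least $cn^{L-2-d/2}$. Summing over large $n=4^i$ proves part 2.

For part 3, fix an ear decomposition of the skeleton. Choose all $3L-3$ lengths in $[n,2n]$ so that the initial cycle and each ear have an odd number of edges. There are at least $cn^{3L-3}$ choices. Merging the cycle and then the successive ears gives $L$ nested blossoms, and Eq. (8) gives $I(\mathcal T)\ge cn^{-L-dL/2}$. The total is at least $cn^{(2-d/2)L-3}$, and we sum over $n=4^i$ as before. ∎

In the plane, therefore, this resummation gains exactly one order. At three loops the tetrahedral skeleton alone has an infinite sector, although it contains no self-energy insertion.

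## V. Conclusions and perspectives

We have given a closed expression for all zero-temperature diagrams of the Euclidean matching problem. For $d\ge2$ and $0<p\le d$, on the mean field order parameter, we have found the exact loop orders at which absolute convergence and sector-by-sector Abel summation fail. Both orders are finite in every dimension.

These results concern the expansion, and give no bound on the true optimal cost. For $L\ge2+d/2$ we have not excluded a cancellation between different sectors as $\alpha\uparrow1$. Nor have we treated resummations that mix loop orders, such as a self-consistent choice of $G$. Theorem 4 shows that going further requires more than summing each sector by itself.

## Appendix A: Derivation of the diagrammatic rules

**Generic costs.** For $d\ge2$, the functions $\|x_u-x_v\|^p$ are analytic on the connected set of configurations of distinct points. They are linearly independent, as one sees by differentiating in both $x_u$ and $x_v$. So for almost every $x$ the $w_e$ are linearly independent over $\mathbb Q$. We fix such an $x$.

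**The delta functions.** Given $\mathcal T$, put $\xi_S=z_S/2$ and $\xi_{\{v\}}=\phi_v-\sum_{S\ni v}\xi_S$. Then $s_e+w_e$ is the sum of $\xi_X$ over the singletons and blossoms $X$ that contain exactly one end of $e$.

We solve the equations $s_e=0$, $e\in\mathcal T$, from the smallest blossoms outwards. Each odd cycle determines the $\xi_X$ of its nodes, with Jacobian $2$. Each resulting $\xi_X$ is a rational form in $w$, and is nonzero because the costs of that cycle have coefficients $\pm\frac12$. The tree equations then determine the top variables up to a shift $\epsilon_Xt$, where $\epsilon=\pm1$ is a two-coloring of the tree.

Thus the forms $s_e$, $e\in\mathcal T$, are linearly independent, and their zero set is a straight line. Along it every $\phi_v$ moves at unit speed, and $z_S$ varies exactly when $S$ is a top node. Since $d\phi\,dz=2^bd\xi$, the measure in Eq. (2) is $dt$. We call it *length*.

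On the support of Eq. (2), $\phi_u+\phi_v\ge w_{uv}\ge0$ on every edge. Hence $\max_v\phi_v$ is at least $\max_v|\phi_v|$ and at least $\max_ew_e/2$. The integral over $(\phi,z)$ therefore decays faster than every power of $\max_ew_e$, and $I(\mathcal T)<\infty$. That integral is also continuous in $w$ at generic $w$.

**Box increments.** Fix an edge set $A$. For a blossom tree $\mathcal T\subseteq A$ on all $V$ vertices, let $\Gamma_{\mathcal T}$ be the set of $\phi$ on its straight line for which all $z_S\ge0$ and $s_e\le0$ on $A\setminus\mathcal T$.

Call a point of $\Gamma_{\mathcal T}$ *exceptional* if one of these inequalities is an equality. By genericity none is an equality identically, so there are finitely many exceptional points.

For a box $Q\subset\mathbb R^V$, let $\Delta_Qf$ be the result of taking the difference of $f$ across $Q$ in each of the $V$ variables. We claim that

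$$\Delta_QW_A=(-1)^V\sum_{\mathcal T\subseteq A}{\rm length}(\Gamma_{\mathcal T}\cap Q). \tag{A1}$$

Both sides are additive in $Q$ and are $O({\rm diam}\,Q)$. Only boundedly many cells of a fine grid touch an exceptional point. By compactness, it suffices to prove Eq. (A1) for boxes in a neighborhood of each nonexceptional point $\phi$.

Put $y_e=\phi_u+\phi_v-w_e$. For small $\eta$,

$$W_A(\phi+\eta)=W_A(\phi)+\max_{M\text{ optimal at }\phi}\ \sum_{v\text{ covered by }M}\eta_v. \tag{A2}$$

We use Edmonds' theorem [7]. It provides blossoms, built from edges of $A$ as in step 2, and numbers $a_v,z_S\ge0$ such that $a_u+a_v+\zeta_e\ge y_e$ on $A$, with equality on the cycle edges. Moreover, some matching satisfies the following conditions:

- it uses only *tight* edges, meaning edges with equality;
- it covers every $v$ with $a_v>0$;
- it has $(|S|-1)/2$ edges inside every $S$ with $z_S>0$.

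For any such $(a,z)$, duality shows that these conditions characterize the optimal matchings.

*Suppose that $\phi$ lies on no $\Gamma_{\mathcal T}$.* If some $a_v>0$, then Eq. (A2) is $\eta_v$ plus a function of the other variables. If $a=0$, the graph of tight edges is disconnected, since otherwise it would contain a blossom tree with $\phi\in\Gamma_{\mathcal T}$. Then Eq. (A2) is a sum over its components. In both cases $\Delta_QW_A=0$ near $\phi$.

*Suppose that $\phi\in\Gamma_{\mathcal T}$.* For each vertex $v$ of a blossom $S$, the cycle edges contain a perfect matching of $S-v$ with $(|S'|-1)/2$ edges in every blossom $S'\subseteq S$. This follows by induction on the merges.

We may therefore use $a=0$ and the $z$ of $\mathcal T$. An optimal matching is specified by a matching of the top tree, together with an arbitrary uncovered vertex in each unmatched top node.

In particular, the edges of $\mathcal T$ are those used by optimal matchings. Its blossoms are the nontrivial components of the graphs $\{e\in\mathcal T:y_e\ge\lambda\}$, for $\lambda>0$. So $\phi$ determines $\mathcal T$, and only one term of Eq. (A1) is present near $\phi$.

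For a top node $X$, put $\eta_X=\min_{v\in X}\eta_v$. The maximum in Eq. (A2) equals

$$\sum_v\eta_v-\sum_X\eta_X+U,$$

where $U$ is the largest total weight $\sum\eta_X$ of the nodes covered by a matching of the top tree. If there is one top node, then $U=0$ and $V$ is odd. Eq. (A1) follows because the box increment of $\min_v\eta_v$ is the length of the diagonal within the box.

Otherwise, root the top tree at a node $R$ with $\epsilon_R=1$. Let $D_X$ be the decrease of the optimum on the subtree below $X$ when $X$ is deleted, and put $\beta_X=\eta_X-D_X$. Conditioning on the partner of $X$ gives $\beta_X=\min(\eta_X,\min_Y(-\beta_Y))$, where $Y$ runs over the children of $X$. Hence, for almost every $t$,

$$1_{t<\beta_X}=1_{t<\eta_X}\prod_Y\big(1-1_{-t<\beta_Y}\big).$$

Expanding recursively and integrating over $t$, we find

$$D_R=\sum_{T'}(-1)^{|T'|}\,{\rm length}\{t:\ \epsilon_Xt<\eta_v\text{ for all }X\in T',\ v\in X\}.$$

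The sum is over the subtrees $T'\ni R$ with $|T'|\ge2$ nodes. Now $U-D_R$ does not involve the variables in $R$, and each term with a proper subtree also omits a variable. Only the full tree contributes to $\Delta_Q$. Its sign is $(-1)^V$, because all nodes have odd size. This proves Eq. (A1).

**Conclusion.** The function $\mu_g$ vanishes when $h_u+h_v\le w_{uv}$ for some edge. Hence $\mu_g(h)=\Delta_Q\mu_g$ for $Q=\prod_v(-K,h_v]$ with $K$ large.

Insert Eq. (A1) and sum over $A\supseteq\mathcal T$. Each edge outside $\mathcal T$ gives the factor $1_{s_e\le0}-1=-\theta(s_e)$. The total sign is $(-1)^{V+E-(V-1+b)}=(-1)^{E+b+1}$. Averaging the condition $\phi\le h$ gives $\prod_vF(\phi_v)$, and integration over the positions proves Theorem 1. ∎

## Appendix B: The transfer operator

As $\rho$ is nondecreasing, so is $G$. Eq. (5) gives $G(u)\ge F(0)\int_0^u\rho$ for $u>0$. Hence $F(u)\le Ce^{-cu}$ and $G(-\infty)=0$, so $F$ is a tail function.

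Writing $G(u)=\overline{\int_0^{u+h}\rho}$, we obtain

$$G'(u)=\overline{\rho(u+h)}=\int\rho(u+v)F(v)G'(v)\,dv.$$

This function is positive, continuous and polynomially bounded. Thus $\chi\propto G'\sqrt F$ is a positive unit eigenvector of $\mathsf H_0=\mathsf H(0,0)$, with eigenvalue one. This is the zero mass of Ref. [6].

For $u+v\ge0$ we have $F(u)F(v)\le Ce^{-c\max(|u|,|v|)}$. So $\mathsf H$ and $\mathsf K$ are self-adjoint Hilbert–Schmidt operators, bounded and continuous in that norm for $t\ge0$. The kernel of $\mathsf H_0^2$ is strictly positive. By the Perron–Frobenius theorem, the eigenvalue one of $\mathsf H_0$ is simple and all others have smaller modulus.

**Lemma 1.** *For $t\ge0$, $\|\mathsf H(t,k)\|\le(1+t+k^2)^{-c}$. Near $(0,0)$ there is a simple eigenvalue $\lambda(t,k)\ge1-C(t+k^2)$, with a continuous eigenvector, and the rest of the spectrum lies in $[-\vartheta,\vartheta]$ for some $\vartheta<1$.*

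*Proof.* Translate both arguments by $t$. The kernel is then dominated in modulus by that of $\mathsf H_0$.

On $[1,2]^2$ it is smaller by a factor $1-\kappa$, with $\kappa=c\min(t+k^2,1)$. Indeed $G'>0$, and $|j(r)|\le1-c\min(r^2,1)$ for $d\ge2$. Taking $c$ small, first-order perturbation theory for the dominating kernel gives $\|\mathsf H\|\le1-c'\kappa$.

The Hilbert–Schmidt norm is at most $Ce^{-ct}$. It is also at most $C|k|^{-\epsilon}$, because $|j(r)|\le Cr^{-\epsilon}$ for $0<\epsilon<\min(1,p)/2$. These three bounds give the first statement.

The spectral splitting persists by continuity. The bound on $\lambda$ follows from the trial vector $\chi(\cdot-t)$, the polynomial bound on $G'$, and $|j(r)-1|\le Cr^2$. ∎

In particular, the spectrum of $\mathsf H(0,k)$ stays away from $-1$ uniformly in $k$, so $\|\mathsf H^n(1-\mathsf H)\|\le C/n$ at $t=0$. In Eq. (4), $\mathcal E^{(0)}$ is then $O(E^{-d/2})$. The sum of two consecutive such terms is $O(E^{-1-d/2})$, and so is $\mathcal E^{(1)}$. Hence the polygonal series converges.

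Next consider a path with $n$ edges, with the factor $\delta(s_e)$ on each edge and a common $\zeta\ge0$. If $\zeta=0$, we allow one factor to be $\theta(s_e)$ instead. Integrate over the interior vertices as in Eq. (2), and call the result $P(\phi,\phi';x)$. Here $\phi,\phi'$ are the end potentials and $x$ is the displacement between the ends. We write $M$ for a factor that is polynomially bounded in the potentials.

**Lemma 2.** *There is $n_0$ such that, for $n\ge n_0$,*

$$\sup_k|\hat P|\le M(1+\zeta)^{-cn},\qquad\int|\hat P|\,d^dk\le Mn^{-d/2}(1+\zeta)^{-cn}. \tag{B1}$$

*Moreover, $P\ge cn^{-d/2}$ if $\phi,\phi'\in[0,1]$, $\zeta\le1/n$, $\|x\|\le c\sqrt n$, and the $\theta$ factor, if any, is in the middle third.*

*Proof.* We have $\hat P=\langle f_\phi,\mathsf A_2\cdots\mathsf A_{n-1}f'_{\phi'}\rangle$, where the operator $\mathsf A_i$ of edge $i$ is $\mathsf H(\zeta/2,k)$ or $\mathsf K(k)$. The vector $f_\phi(v)=F(\phi)^{-1/2}(\mathsf A_1)_{\phi v}$ has norm at most $M$, and likewise $f'_{\phi'}$. Lemma 1 gives $|\hat P|\le M(1+\zeta+k^2)^{-cn}$. This implies Eq. (B1), and also $|\nabla_xP|\le Mn^{-(d+1)/2}$.

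At $t=k=0$, the numbers $\langle f_\phi,\chi\rangle$ and $\langle\chi,\mathsf K\chi\rangle$ are positive. Under the last hypotheses, continuity therefore gives $\hat P\ge c\lambda^n-C\vartheta^{n/4}$ on a fixed ball $|k|\le k_0$. The integral of $|\hat P|$ outside this ball is exponentially small. So $P\ge cn^{-d/2}$ at $x=0$, and the gradient bound extends this to $\|x\|\le c\sqrt n$. ∎

Paths may be integrated out of Eq. (2) in this way. To see it, replace their delta functions by probability densities on $[0,\epsilon]$, so that Fubini's theorem applies. This averages over small nonnegative shifts of the $w_e$. As $\epsilon\to0$, Eq. (2) converges by the domination in Appendix A. The path kernels converge, with the same upper bounds, by continuity in $t$.

## Appendix C: Proof of the Proposition

**Lower bound.** Integrate out every line. Restrict the remaining potentials to $[0,1]$, and each $z_S$ to $[0,1/(L|S|)]$. Then $\zeta\le1/n_i$ on line $i$.

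Restrict the displacement along each line $i\in T^*$ to a ball of radius $c\sqrt{n_i}/3L$, with $c$ from Lemma 2. A line outside $T^*$ is at least as long as each line on the tree path between its ends. So Lemma 2 applies to all lines, and

$$I(\mathcal T)\ge c\prod_S|S|^{-1}\prod_{i\in T^*}n_i^{d/2}\prod_in_i^{-d/2}.$$

By Eq. (6), this is Eq. (8).

**Upper bound.** Call a line *long* if its length is at least $n_0+2$, and *short* otherwise. The *core* consists of the short lines and of the two end edges of each long line. It has bounded size. Integrate out the middle parts of the long lines.

The long lines in $T^*$ form a spanning tree on the components of the core. Fix $z$, the core potentials, and the relative positions within each component. Integrate over the positions of the components in Fourier space, with one momentum for each long line outside $T^*$. Use the first bound of Eq. (B1) on the lines of $T^*$ and the second on the others. The result is at most

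$$M\prod_{i\text{ long},\ i\notin T^*}n_i^{-d/2}\ \prod_{i\text{ long}}(1+\zeta_i)^{-cn_i}. \tag{C1}$$

Consider the region where the largest core potential lies in $[R-1,R]$, with $R\ge1$. Every core edge satisfies $w_e+\zeta_e\le\phi_u+\phi_v$, and every blossom contains a core edge. So the core potentials, the core costs and all $z_S$ are at most $2R$ in modulus.

The forms $s_e$ of the core edges of $\mathcal T$, which we call *core forms*, are linearly independent. They have integer coefficients in $(\phi,z)$. Complete them to a basis with coordinate forms; the determinant is a nonzero integer. The region therefore has measure at most $CR^C$, including the delta functions and the relative positions. On it, $\prod F\le Ce^{-cR}$. Summing over $R$ and using Eq. (6) proves the upper bound. ∎

**A refinement.** Suppose that some variables $z_S$, together with the core forms, are linearly independent. Suppose also that each of these blossoms $S$ contains a long line of length $n_S$. We can include these variables in the basis. Integrating the last product in Eq. (C1) then improves the bound by a factor $C\prod_Sn_S^{-1}$.

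## Appendix D: Abel summability

We prove part 1 of Theorem 4. By orbit counting, the sum over graphs with weights $\sigma_g$ is a sum over skeletons and length vectors, with a constant weight for each skeleton. The requirement that $g$ be simple restricts only the short lines.

Fix the skeleton, the lengths of the short lines, the core edges in $\mathcal T$, and the blossoms as unions of lines. Fix also which long lines are inner and which have a missing edge. There are finitely many choices.

**Outer lines.** The length of a long outer line, and the position of a missing edge in its middle part, now range freely. We sum over them with the weight $(-\alpha)^n$. In $\hat P$ this gives finitely many products, each containing factors $(1+\alpha\mathsf H(0,k))^{-1}$, at most one $\mathsf K$, and at least $n_0-3$ factors $\mathsf H$.

The resolvent is bounded uniformly in $k$ and $\alpha\in[0,1]$. So the summed line obeys Eq. (B1) as if it had bounded length, and it converges as $\alpha\uparrow1$. By dominated convergence, it remains to show that the bound of Appendix C is summable over the long inner lines.

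**Inner lines.** Order the long inner lines by decreasing length, ahead of all other lines. Define $\ell_j$ and $r_j$ for them as in Section III, with all other lengths regarded as bounded.

The top blossom containing line 1 has a variable $z_S$ independent of the core forms, since it varies along the straight line of Appendix A. The refinement thus supplies a factor $1/n_1$. The sum is at most

$$C\sum_{r}2^{\sum_jr_j\omega_j'},\qquad\omega'_j=j-\frac d2\ell_j-1\le L-4+\Big(2-\frac d2\Big)\ell_j,$$

where the $r_j\ge0$ are now unconstrained. It converges if all $\omega'_j<0$.

For $d\ge4$ we have $\omega_j'\le L-2-d/2<0$. For $d=2,3$ and $L<2+d/2$, Eq. (9) leaves three cases with $\omega'_j\ge0$:

$$(d,L,j,\ell_j)=(2,2,3,2),\quad(3,3,6,3),\quad(3,3,4,2).$$

In each, $\omega_j'\le\frac12$. It suffices to gain a further factor $1/n_j$ at the first such index $j$, since this lowers every $\omega_i'$ with $i\ge j$ by one.

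In the first two cases the skeleton is cubic and consists of the lines $1,\dots,j$. In the third, the degree count behind Eq. (9) shows that it consists of three parallel lines with a bubble inserted in one of them. The bubble is made of lines 5 and 6.

In all cases the lines $1,\dots,j$ form a connected graph, so they lie in one top blossom. Three of them meet at some vertex. Only two of these three belong to the cycle of the smallest blossom containing that vertex, so this blossom is not the top one. It supplies the factor $1/n_j$, provided that the core forms impose no relation on $z$.

The forms $\phi_u+\phi_v$ are independent on a forest, and also on a graph whose only cycle is odd. A relation can therefore arise only in the third case, when the bubble is an even cycle lying in both the core and $\mathcal T$.

In that event $\mathcal T$ contains all edges of $g$ and has three blossoms. Each contains an odd cycle, and hence one of the lines $1,\dots,4$. There is a single linear relation on $z$. It does not involve the top variable, which is the only one that varies along the straight line of Appendix A. So one of the other two variables remains independent, and supplies the factor $1/n_4$. ∎

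## References

[1] M. Mézard and G. Parisi, J. Physique Lett. **46**, L771 (1985).

[2] D. Aldous, Random Struct. Algorithms **18**, 381 (2001).

[3] J. Wästlund, Ann. Math. **175**, 1061 (2012).

[4] M. Mézard and G. Parisi, J. Physique **49**, 2019 (1988).

[5] J. Houdayer, J. H. Boutet de Monvel and O. C. Martin, Eur. Phys. J. B **6**, 383 (1998).

[6] C. Lucibello, G. Parisi and G. Sicuro, *One-loop diagrams in the Random Euclidean Matching Problem*, arXiv:1609.09310.

[7] J. Edmonds, J. Res. Nat. Bur. Standards **69B**, 125 (1965).

[8] C. Lucibello, E. M. Malatesta, G. Parisi and G. Sicuro, J. Stat. Mech. 053301 (2018).

[9] S. Linusson, J. Shareshian and V. Welker, J. Algebraic Combin. **27**, 331 (2008).

[10] G. Beniamini and N. Nisan, *Bipartite perfect matching as a real polynomial*, Proc. STOC (2021).

[11] G. Parisi and N. Sourlas, Phys. Rev. Lett. **46**, 871 (1981).

[12] D. C. Brydges and J. Z. Imbrie, Ann. Math. **158**, 1019 (2003).

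[13] K. Hepp, Commun. Math. Phys. **2**, 301 (1966).

[14] S. V. Nagaev, Theory Probab. Appl. **2**, 378 (1957).

[15] J. Salez, *The Mézard–Parisi equation for matchings in pseudo-dimension $d>1$*, Electron. Commun. Probab. **20** (2015).
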